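# EXACT LIPSCHITZ MODULI OF AMPLY PARAMETERIZED SADDLE POINT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Rockafellar gave a matrix test for the saddle point of a smooth convex-concave function over polyhedral sets to be a single-valued Lipschitz function of an ample parameter. We determine the best local Lipschitz constant, and we allow an arbitrary closed proper convex-concave term in place of the polyhedral constraints. Solutions are measured in the norm induced by the parameterization, which is the Euclidean norm for canonical perturbations. The constant is the reciprocal of the smaller of two inf-sup quotients, one primal and one dual. For polyhedral sets and for semidefinite and second-order cones, it is the larger of the norms of just two matrices. This second formula holds without convexity of the smooth function, at every strongly regular solution. If the Euclidean norm is kept for a general ample parameterization, computing the constant is NP-hard.

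**Keywords.** Parametric convex optimization, saddle points, strong regularity, Lipschitz modulus, strict second subderivatives, semidefinite programming

## 1. Introduction

In convex optimization over polyhedral sets, the stability of a primal-dual solution pair is decided by two tests of linear algebra, one for each member of the pair. This is the main theorem of Dontchev and Rockafellar [1]. It tells whether a Lipschitz constant exists, but gives no value for it. We show that the best constant splits into a primal and a dual part as the test does, and that this has nothing to do with polyhedrality.

The data are an open set $W\subset\mathbb R^d$, a $\mathcal C^2$ function $L$ on $W\times\mathbb R^n\times\mathbb R^m$, and a closed proper convex function $\varphi$ on $\mathbb R^n\times\mathbb R^m$. Writing $z=(x,y)$, we study the mapping

$$S(w)=\big\{z \,\big|\, (-\nabla_xL(w,z),\,y)\in\partial\varphi\big(x,\nabla_yL(w,z)\big)\big\}.\tag{1.1}$$

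When $L$ is convex in $x$ and concave in $y$, the set $S(w)$ consists of the saddle points of $L(w,x,y)+\ell(x,y)$, where $\ell(x,y)=\inf_u\{\varphi(x,u)-\langle u,y\rangle\}$. Up to equivalence, every closed proper convex-concave function is such an $\ell$ [2; §34]. By the *separable case* we mean that $\varphi(x,u)=f(x)+g^*(u)$ for closed proper convex functions $f$ and $g$. Then (1.1) reads

$$-\nabla_xL(w,z)\in\partial f(x),\qquad \nabla_yL(w,z)\in\partial g(y).\tag{1.2}$$

Fix $z_*=(x_*,y_*)\in S(w_*)$. With all derivatives taken at $(w_*,z_*)$, put

$$v_*=-\nabla_xL,\quad u_*=\nabla_yL,\quad H=\nabla^2_{zz}L=\begin{pmatrix}C&-A^T\\-A&-B\end{pmatrix},\quad J=\nabla^2_{zw}L.\tag{1.3}$$

By the *convex case* we mean that $B$ and $C$ are positive semidefinite.

**Assumption.** *The parameterization is ample, that is, $J$ has rank $n+m$.*

The matrix $M=JJ^T$ is then positive definite and gives a pair of dual norms,

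$$\|z\|=\langle Mz,z\rangle^{1/2}=|J^Tz|,\qquad \|p\|_\circ=\langle M^{-1}p,p\rangle^{1/2}=\min\{|w| : Jw=p\}.\tag{1.4}$$

Here $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For *canonical perturbations*, where $L(w,z)=L_0(z)+\langle w,z\rangle$, we have $J=I$ and both norms are Euclidean.

A *localization* of $S$ is a mapping $w\mapsto S(w)\cap O$ on a neighborhood of $w_*$, with $O$ a neighborhood of $z_*$. We denote by $\operatorname{lip}S$ the infimum of the Lipschitz constants, from $|\cdot|$ to $\|\cdot\|$, of the single-valued localizations, with $\inf\emptyset=\infty$. The solution $z_*$ is *strongly regular* when $\operatorname{lip}S<\infty$. If $S$ is convex-valued, as it is for convex-concave $L$, a continuous single-valued localization coincides with $S$ near $w_*$.

**Example 1.1** (polyhedral constraints). *In (1.2) let $f$ and $g$ be the indicators of polyhedral sets $X$ and $Y$, and let $L(w,\cdot,\cdot)$ be convex-concave on $X\times Y$. From the critical cone $X_*=T_X(x_*)\cap v_*^\perp$ form the subspaces $X^+=X_*-X_*$ and $X^-=X_*\cap-X_*$. Form $Y^\pm$ in the same way from $Y_*=T_Y(y_*)\cap u_*^\perp$. The criterion of* [1; Thm. 3.2] *for $\operatorname{lip}S<\infty$ is*

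$$\begin{cases}x'\in X^+,\quad Cx'=0,\quad Ax'\perp Y^-&\Longrightarrow\quad x'=0,\\ y'\in Y^+,\quad By'=0,\quad A^Ty'\perp X^-&\Longrightarrow\quad y'=0.\end{cases}\tag{1.5}$$

If $X$ or $Y$ has empty interior, we first restrict $L$ to the affine hulls of these sets and read (1.5) there. This preserves $S$, ampleness and the norm $\|\cdot\|$, and it puts the example in the convex case.

**Example 1.2** (conic programming). *Consider minimizing $f_0(x)$ subject to $F(x)\in K$, with $f_0$ and $F$ of class $\mathcal C^2$ and $K$ a closed convex cone. Take $f=0$, $g=\delta_{K^\circ}$ and $L(w,z)=f_0(x)+\langle y,F(x)\rangle+\langle w,z\rangle$. Then $S$ is the Karush-Kuhn-Tucker (KKT) mapping under canonical perturbations.*

The qualitative theory has advanced far since [1]. Strong regularity at local minimizers was characterized by Sun [3] in semidefinite programming. Benko and Rockafellar [4] and Gfrerer and Outrata [5] characterized primal-dual stability for general and composite problems. Ma and Sun [6] proved that strong regularity is equivalent to the Aubin property over $\mathcal C^2$-cone reducible sets.

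For the modulus, the closest result we know is that of Gfrerer and Outrata [7]. It expresses the modulus of a strongly regular mapping as a maximum of matrix norms over all of its limiting linearizations. A nonlinear program with $k$ weakly active constraints has $2^k$ of these, and a semidefinite program may have a continuum. The exact formula of Cánovas, Fukushima and Parra [8], which concerns the primal solution of a convex quadratic program in other norms, also ranges over a family of index sets. Estimates, as opposed to exact values, are given in [9] and [10].

Theorem 3.3 below shows that in the convex case, for every $\varphi$, one has $\operatorname{lip}S=1/\min\{\alpha,\beta\}$ for explicit inf-sup quotients $\alpha$ and $\beta$. In Example 1.1 the two lines of (1.5) say exactly that $\alpha>0$ and $\beta>0$. Theorem 4.1 shows that, for a class that includes polyhedral sets and semidefinite and second-order cones, the maximum in [7] is always attained at one of two linearizations known in advance. No convexity of $L$ is needed there. For Example 1.1 with canonical perturbations, the outcome under (1.5) is

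$$\operatorname{lip}S=\max\big\{|H_+^{-1}|,\,|H_-^{-1}|\big\},\tag{1.6}$$

where $H_+$ and $H_-$ are the compressions of $H$ to $X^+\times Y^-$ and $X^-\times Y^+$.

Two special cases of Theorem 3.3 are known and guided its form. When $m=0$, it is the relation between tilt stability and uniform quadratic growth [11], [12]. When there are no constraints or nonsmooth terms, it is the min-max principle for eigenvalues at the edges of a spectral gap; see [13].

For the proofs we translate the variables and subtract affine functions from $\varphi$ and $L$, so that $w_*$, $z_*$, $u_*$ and $v_*$ all vanish. None of the second-order objects in this paper is affected. The first step is the usual linearization [14], [15], with attention paid to the constant.

**Proposition 1.3** (linearized format). *Let*

$$S_0(p)=\big\{z \,\big|\, p=Hz+(v,-u)\text{ for some }u,v\text{ with }(v,y)\in\partial\varphi(x,u)\big\},\tag{1.7}$$

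*and define $\operatorname{lip}S_0$ at the origin with $p$ measured by $\|\cdot\|_\circ$. Then $\operatorname{lip}S=\operatorname{lip}S_0$.*

**Proof.** Suppose that two mappings are related near the origin by
$$z\in S_1(a)\iff z\in S_2(\theta(a,z)).$$
Suppose that $\theta$ is $\mathcal C^1$, with $\theta(0,0)=0$, $\nabla_z\theta(0,0)=0$, and $\nabla_a\theta(0,0)$ of operator norm at most 1. Let $s_2$ be a localization of $S_2$ with Lipschitz constant $\kappa$, and let $\varepsilon>0$ be small.

For $a$ near $0$, the map $z\mapsto s_2(\theta(a,z))$ is a contraction of a fixed small ball, with constant $\kappa\varepsilon$. Its fixed point is the only element of $S_1(a)$ in that ball, and it is Lipschitz in $a$ with constant $\kappa(1+\varepsilon)/(1-\kappa\varepsilon)$. Hence $\operatorname{lip}S_1\le\operatorname{lip}S_2$.

For $e(w,z)=Hz-\nabla_zL(w,z)$ we have $z\in S(w)\iff z\in S_0(e(w,z))$, and $\nabla e(0,0)=(-J,0)$. This gives $\operatorname{lip}S\le\operatorname{lip}S_0$. For the converse, use the implicit function theorem to solve $e(-J^TM^{-1}q,z)=p$ for $q=q(p,z)$. Then $\nabla q(0,0)=(I,0)$, and the argument applies with $\theta(p,z)=-J^TM^{-1}q(p,z)$. □

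## 2. Strict Second Subderivatives and Their Calculation

Let $\psi$ be closed, proper and convex. For $b\in\partial\psi(a)$ put

$$\Delta\psi(a|b)(h)=2\big[\psi(a+h)-\psi(a)-\langle b,h\rangle\big]\ge0.$$

Following Rockafellar [12], the *strict second subderivative* at a pair $(\bar a,\bar b)\in\operatorname{gph}\partial\psi$ is

$$d_*^2\psi(h)=\liminf\ \tau^{-2}\Delta\psi(a|b)(\tau h'),\tag{2.1}$$

where $\tau\searrow0$, $h'\to h$, and $(a,b)\to(\bar a,\bar b)$ in $\operatorname{gph}\partial\psi$. This function is nonnegative, lower semicontinuous and positively homogeneous of degree 2. We leave the reference pair out of the notation. For $\psi^*$ it is $(\bar b,\bar a)$. For $f$, $g$ and $\varphi$ it is $(x_*,v_*)$, $(y_*,u_*)$ and $((x_*,u_*),(v_*,y_*))$, respectively. Standard facts about proximal mappings and Moreau envelopes are taken from [16].

**Proposition 2.1** (separable sums). *If $\psi(a_1,a_2)=\psi_1(a_1)+\psi_2(a_2)$, then*
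$$d_*^2\psi(h_1,h_2)=d_*^2\psi_1(h_1)+d_*^2\psi_2(h_2).$$

**Proof.** The inequality $\ge$ is clear. For $\le$, the two lower limits must be approached with a common $\tau$. It is enough to prove the following for an arbitrary $\psi$. Given $c>d_*^2\psi(h)$ and $\varepsilon>0$, there is $(a,b)\in\operatorname{gph}\partial\psi$ within $\varepsilon$ of $(\bar a,\bar b)$ such that, for *every* small $\tau>0$, some $h_\tau$ within $\varepsilon$ of $h$ has $\Delta\psi(a|b)(\tau h_\tau)<c\tau^2$.

Fix $\lambda>0$ with $\lambda c<\varepsilon^2/4$, and let $e$ be the Moreau envelope of $\psi$ with parameter $\lambda$. Its gradient is Lipschitz. The map $(a,b)\mapsto r=a+\lambda b$ is a homeomorphism of $\operatorname{gph}\partial\psi$ onto the whole space. Under it, $\nabla e(r)=b$ and

$$\Delta e(r|b)(k)=\min_{k'}\big\{\Delta\psi(a|b)(k')+\lambda^{-1}|k-k'|^2\big\}.\tag{2.2}$$

Choose $(a_0,b_0)$ near $(\bar a,\bar b)$, a small $\tau_0$, and $h_0$ with $|h_0-h|<\varepsilon/2$, such that $\Delta\psi(a_0|b_0)(\tau_0h_0)<c\tau_0^2$. By (2.2), the function $\theta(s)=e(r_0+sh_0)$ satisfies
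$$2\int_0^{\tau_0}(\tau_0-s)\theta''(s)\,ds<c\tau_0^2.$$
Hence $\theta''(s)$ exists and is less than $c$ at some $s\in(0,\tau_0)$.

Let $(a,b)$ correspond to $r=r_0+sh_0$. This pair is as close to $(\bar a,\bar b)$ as we wish, and $\Delta e(r|b)(\tau h_0)<c\tau^2$ for all small $\tau$. The minimizer $k'=\tau h_\tau$ in (2.2) then has $\Delta\psi(a|b)(\tau h_\tau)<c\tau^2$ and $|h_\tau-h_0|^2<\lambda c<\varepsilon^2/4$. □

Let $\mathcal J\psi$ be the set of limits of Jacobians of $\operatorname{prox}_\psi$ at points of differentiability tending to $\bar c=\bar a+\bar b$. Its elements are symmetric and satisfy $0\preceq P\preceq I$ in the semidefinite order. Moreau's identity gives $\mathcal J\psi^*=I-\mathcal J\psi$.

We say that $\psi$ has *extremal Jacobians* if $\mathcal J\psi$ has a greatest element $P^+$ and a least element $P^-$. This property passes to conjugates and to separable sums. For $0\preceq P\preceq I$ define

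$$q_P(h)=\sup_k\{2\langle h,k\rangle-\langle Pk,k\rangle\}-|h|^2.$$

Thus $q_P(Pk)=\langle Pk,k-Pk\rangle$, while $q_P=\infty$ off the range of $P$. In particular, $q_P(h)=0$ if and only if $Ph=h$.

**Proposition 2.2** (extremal Jacobians). *If $\psi$ has extremal Jacobians, then $d_*^2\psi=q_{P^+}$ and $d_*^2\psi^*=q_{I-P^-}$.*

**Proof.** The second formula is the first one applied to $\psi^*$. The function $\theta=(\psi+\frac12|\cdot|^2)^*$ has gradient $\operatorname{prox}_\psi$. For $b\in\partial\psi(a)$ and $c=a+b$, Fenchel's inequality gives

$$\Delta\psi(a|b)(h)\ge2\langle h,k\rangle-\Delta\theta(c|a)(k)-|h|^2,\tag{2.3}$$

with equality when $a+h=\operatorname{prox}_\psi(c+k)$.

For any $\varepsilon>0$, the Jacobians of $\operatorname{prox}_\psi$ near $\bar c$ are $\preceq P^++\varepsilon I$. Therefore $\Delta\theta(c|a)(k)\le\langle(P^++\varepsilon I)k,k\rangle$ for $c$ near $\bar c$ and $k$ small. With (2.3) this yields $d_*^2\psi\ge q_{P^+}$.

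Now let $\operatorname{prox}_\psi$ have Jacobian $P$ at $c$. Define $h_\tau$ by $a+\tau h_\tau=\operatorname{prox}_\psi(c+\tau k)$. Then $h_\tau\to Pk$, and the equality case of (2.3) gives $\tau^{-2}\Delta\psi(a|b)(\tau h_\tau)\to\langle Pk,k-Pk\rangle$. Letting $c\to\bar c$ with $P\to P^+$, we get $d_*^2\psi(P^+k)\le q_{P^+}(P^+k)$. □

**Example 2.3** (polyhedral sets). *The indicator of a polyhedral set $X$ has extremal Jacobians, namely the orthogonal projectors onto $X^+$ and $X^-$. Hence $d_*^2\delta_X=\delta_{X^+}$ and $d_*^2\delta_X^*=\delta_{(X^-)^\perp}$.*

**Detail.** For small $k$ the projection satisfies $\Pi_X(x_*+v_*+k)=x_*+\Pi_{X_*}(k)$ [17; Thm. 4.1.1]. Every Jacobian of $\Pi_{X_*}$ has its range in $X^+$, so it is dominated by the projector onto $X^+$. That projector is the Jacobian at each point of the relative interior of $X_*$. The same reasoning applies to $I-\Pi_{X_*}$, the projection onto the polar cone, whose span is $(X^-)^\perp$. □

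A closed convex set $X$ is *$\mathcal C^2$-cone reducible* at $\bar x$ [18; Def. 3.135] if near $\bar x$ it has the form $\{x \mid \Xi(x)\in K\}$. Here $K$ is a pointed closed convex cone, $\Xi$ is $\mathcal C^2$, $\Xi(\bar x)=0$, and $\nabla\Xi(\bar x)$ is surjective.

**Proposition 2.4** (reducible sets). *Let $\bar v\in N_X(\bar x)$. If $X$ is $\mathcal C^2$-cone reducible at $\bar x$, then $\mathcal J\delta_X$ has a least element. If in addition $X$ is a cone whose polar is $\mathcal C^2$-cone reducible at $\bar v$, then $\delta_X$ has extremal Jacobians.*

**Proof.** For $x\in X$ near $\bar x$, each $v\in N_X(x)$ equals $\nabla\Xi(x)^T\mu$ for a unique $\mu\in N_K(\Xi(x))$, which depends continuously on $(x,v)$. Put $D(x,\mu)=\nabla^2\langle\mu,\Xi\rangle(x)$.

Each $h\in\ker\nabla\Xi(x)$ is the initial velocity of a $\mathcal C^2$ curve $x(\tau)$ through $x$ on which $\Xi$ is constant. This curve lies in $X$, and differentiating $\Xi(x(\tau))$ twice gives

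$$0\ge2\langle v,x(\tau)-x\rangle=-\tau^2\langle D(x,\mu)h,h\rangle+o(\tau^2).\tag{2.4}$$

In particular, $D(\bar x,\mu)$ is positive semidefinite on $U=\ker\nabla\Xi(\bar x)$ for all $\mu\in K^\circ$. We may therefore define a symmetric matrix $P_\mu$, continuous in $\mu\in K^\circ$, by
$$\langle P_\mu k,k\rangle=\max_{h\in U}\big\{2\langle k,h\rangle-|h|^2-\langle D(\bar x,\mu)h,h\rangle\big\}.$$
Let $\bar\mu$ correspond to $(\bar x,\bar v)$. We show that $P_{\bar\mu}$ is the least element.

Suppose $\Pi_X$ has Jacobian $P$ at $c=x+v$. Expand both sides of $\operatorname{dist}^2(c+\tau k,X)\le|c+\tau k-x(\tau)|^2$ to second order. By (2.4),
$$\langle(I-P)k,k\rangle\le|k-h|^2+\langle D(x,\mu)h,h\rangle\quad\text{for }h\in\ker\nabla\Xi(x).$$
These kernels converge to $U$ as $x\to\bar x$. Hence every element of $\mathcal J\delta_X$ is $\succeq P_{\bar\mu}$.

Next take $\mu\in\operatorname{int}K^\circ$, which is nonempty because $K$ is pointed. For $c$ near $c_\mu=\bar x+\nabla\Xi(\bar x)^T\mu$, the multiplier $\mu'$ of the pair $(x,c-x)$, where $x=\Pi_X(c)$, remains in $\operatorname{int}K^\circ$. Consequently
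$$x+\nabla\Xi(x)^T\mu'=c,\qquad\Xi(x)=0.$$
The implicit function theorem shows that $\Pi_X$ has Jacobian $P_\mu$ at $c_\mu$. Letting $\mu\to\bar\mu$ gives $P_{\bar\mu}\in\mathcal J\delta_X$.

The last assertion follows from $\Pi_X=I-\Pi_{X^\circ}$. □

This covers semidefinite and second-order cones at all points. For the semidefinite cone, the extremal elements can be read from the known description of $\mathcal J\delta_X$ in [3; §2]. In an eigenbasis of $\bar x+\bar v$, with eigenvalues $\lambda_i$, they multiply the $(i,j)$ entry of a symmetric matrix by

$$\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|},\quad\text{where }\tfrac00=1\text{ for }P^+\text{ and }\tfrac00=0\text{ for }P^-.\tag{2.5}$$

## 3. The Lipschitz Modulus in the Convex Case

The splitting of the modulus comes from the fact that $S_0$ is the gradient of a saddle value. The primal data will bound the curvature of that value from above, and the dual data will bound it from below.

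To each $\sigma=(x,u,v,y)\in\operatorname{gph}\partial\varphi$ attach $z=(x,y)$ and $p=Hz+(v,-u)$. The map $\sigma\mapsto(p,z)$ is a linear isomorphism that carries $\operatorname{gph}\partial\varphi$ onto $\operatorname{gph}S_0$. Put

$$\pi(\sigma)=\langle p,z\rangle-\tfrac12\langle Hz,z\rangle-\varphi(x,u)+\langle u,y\rangle.$$

For a second graph point $\sigma+\sigma'$, with all increments marked by primes, put

$$E=2\big[\pi(\sigma+\sigma')-\pi(\sigma)-\langle z,p'\rangle\big].$$

We write $\Delta_\sigma\varphi$ and $\Delta_\sigma\varphi^*$ for the functions $\Delta\varphi$ and $\Delta\varphi^*$ based at $\sigma$.

There is a *primal-dual symmetry*. Interchange $x$ with $y$, $u$ with $v$, and $\varphi$ with $\varphi^*$, and replace $H$ by $-H$. This preserves the convex case. Since $\varphi(x,u)+\varphi^*(v,y)=\langle v,x\rangle+\langle u,y\rangle$, it reverses the signs of $p$, $\pi$ and $E$.

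**Proposition 3.1** (saddle value).

(a) *Given $\sigma$ and $\sigma'$, define for $\zeta=(\xi,\eta)\in\mathbb R^n\times\mathbb R^m$ and $\gamma\in\mathbb R^m$*
$$\Lambda(\xi,\gamma,\eta)=2\langle p',\zeta\rangle-\langle H\zeta,\zeta\rangle+2\langle\gamma,\eta\rangle-\Delta_\sigma\varphi(\xi,\gamma).$$
*Then $E=\Lambda(x',u',y')$. In the convex case, moreover,*

$$\Lambda(\xi,\gamma,y')\le E\le\Lambda(x',u',\eta)\quad\text{for all }\xi,\gamma,\eta.\tag{3.1}$$

(b) *In the convex case or not, suppose $S_0$ has a single-valued Lipschitz localization $s_0$. Then near the origin $\pi$ is a function of $p$ with gradient $s_0$. A number $\kappa$ is a Lipschitz constant for $s_0$ near $0$ if and only if $|E|\le\kappa\|p'\|_\circ^2$ for all pairs of graph points near $0$.*

**Proof.** (a) Expand $\pi(\sigma+\sigma')$. The first-order terms other than $\langle z,p'\rangle$ cancel, because $\langle p-Hz,z'\rangle=\langle v,x'\rangle-\langle u,y'\rangle$. What remains is $E=\Lambda(x',u',y')$.

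In the convex case, $\Lambda$ is concave in $(\xi,\gamma)$ and convex in $\eta$. Since $p'-Hz'=(v',-u')$, its gradient in $\eta$ vanishes at $(x',u',y')$. At the same point, its smooth part has gradient $2(v',y')$ in $(\xi,\gamma)$, and this is a subgradient of $\Delta_\sigma\varphi$ at $(x',u')$. Thus (3.1) holds.

(b) Near the origin, $\sigma$ is a Lipschitz function of $p$. By the convexity of $\varphi$,
$$0\le\Delta_\sigma\varphi(x',u')\le2\langle v',x'\rangle+2\langle y',u'\rangle.$$
Hence $E=O(|p'|^2)$ by (a), and $\nabla\pi=s_0$. If $\kappa$ is a Lipschitz constant, the bound on $|E|$ follows by integration.

For the converse we use a standard four-point argument. Write $E(a,c)$ for the value of $E$ when $p=a$ and $p+p'=c$. Given $a,b$ near $0$, let $c_\pm=\frac12(a+b)\pm h$ with $\|h\|_\circ=\frac12\|b-a\|_\circ$. By the parallelogram law,
$$4\langle s_0(b)-s_0(a),h\rangle=E(a,c_+)-E(b,c_+)-E(a,c_-)+E(b,c_-)\le2\kappa\|b-a\|_\circ^2.$$
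Maximizing over $h$ gives $\|s_0(b)-s_0(a)\|\le\kappa\|b-a\|_\circ$. □

In the convex case, for $t>0$ and $\zeta=(\xi,\eta)$, define the quadratic forms

$$\begin{aligned}\omega_t(\xi,\gamma)&=\max_\eta\big\{\langle H\zeta,\zeta\rangle-2\langle\gamma,\eta\rangle-t\|\zeta\|^2\big\},\\ \omega^\#_t(\nu,\eta)&=\max_\xi\big\{-\langle H\zeta,\zeta\rangle-2\langle\nu,\xi\rangle-t\|\zeta\|^2\big\}.\end{aligned}\tag{3.2}$$

Both maximands are strongly concave in the variable of maximization. The maximizer for $\omega_t$ depends linearly on $(\xi,\gamma)$. With the subscript $y$ denoting the second component, it is characterized by

$$[(H-tM)\zeta]_y=\gamma.\tag{3.3}$$

**Theorem 3.2** (growth test). *In the convex case, let $t>0$. Then $S_0$ has a single-valued localization with Lipschitz constant $1/t$ if and only if the inequalities*

$$(\mathrm P_t)\quad\Delta_\sigma\varphi+\omega_t\ge0,\qquad\qquad(\mathrm D_t)\quad\Delta_\sigma\varphi^*+\omega_t^\#\ge0$$

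*hold on a fixed neighborhood of the origin, for all $\sigma\in\operatorname{gph}\partial\varphi$ near $0$.*

**Proof.** *Necessity.* Let $s_0$ be such a localization. Take $\sigma$ near $0$ and $(\xi,\gamma)$ small, and let $\zeta=(\xi,\eta)$ satisfy (3.3). Put $p'=tM\zeta$, and let $\sigma+\sigma'$ be the graph point given by $s_0(p+p')$. By (3.3), $\eta$ minimizes $\Lambda(\xi,\gamma,\cdot)$. Proposition 3.1 now gives
$$t\|\zeta\|^2=t^{-1}\|p'\|_\circ^2\ge E\ge\Lambda(\xi,\gamma,y')\ge\Lambda(\xi,\gamma,\eta)=t\|\zeta\|^2-\omega_t(\xi,\gamma)-\Delta_\sigma\varphi(\xi,\gamma).$$
This is $(\mathrm P_t)$, and $(\mathrm D_t)$ follows by symmetry.

*Sufficiency.* Take two graph points near $0$. Let $\zeta=(x',\eta)$ attain the maximum in $\omega_t(x',u')$. By (3.1) and $(\mathrm P_t)$, we have $E\le2\langle p',\zeta\rangle-t\|\zeta\|^2$. By symmetry, $(\mathrm D_t)$ provides a vector $\tilde\zeta=(\xi,y')$ for the opposite estimate, so that

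$$2\langle p',\tilde\zeta\rangle+t\|\tilde\zeta\|^2\ \le\ E\ \le\ 2\langle p',\zeta\rangle-t\|\zeta\|^2.\tag{3.4}$$

Completing squares gives

$$|E|\le t^{-1}\|p'\|_\circ^2.\tag{3.5}$$

Comparing the two ends of (3.4) gives $\|\zeta\|+\|\tilde\zeta\|\le4t^{-1}\|p'\|_\circ$. Since $x'$ is a component of $\zeta$ and $y'$ is a component of $\tilde\zeta$, there is a constant $c$ with

$$|z'|\le c|p'|\quad\text{for all pairs of graph points near }0.\tag{3.6}$$

It remains to show that solutions exist. Let $\Sigma=\operatorname{diag}(I_n,-I_m)$ and $\mathcal T=\Sigma S_0^{-1}$, so that
$$\mathcal T(z)=\Sigma Hz+\{(v,u)\mid(v,y)\in\partial\varphi(x,u)\}.$$
The first term is linear and monotone. The second is maximal monotone, since its graph is that of $\partial\varphi$ with $u$ and $y$ interchanged. Hence $\mathcal T$ is maximal monotone.

The resolvent $\mathcal R=(I+\mathcal T)^{-1}$ is therefore everywhere defined and firmly nonexpansive, with $\mathcal R(0)=0$. If an increment $a'$ of its argument produces the increment $z'$, then $|z'|^2+|a'-z'|^2\le|a'|^2$. Near $0$ we also have $|z'|\le c|a'-z'|$ by (3.6). So $\mathcal R$ has Lipschitz constant $c/\sqrt{1+c^2}<1$ near $0$.

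It follows that, for any sufficiently small ball about $0$ and all $p$ near $0$, the map $z\mapsto\mathcal R(z+\Sigma p)$ is a contraction of that ball. Its fixed point lies in $S_0(p)$. With (3.6), this gives a single-valued Lipschitz localization. By (3.5) and Proposition 3.1(b), it has constant $1/t$ near $0$. □

No compactness was used in Propositions 1.3 and 3.1 or in Theorem 3.2. They hold with the same proofs in real Hilbert spaces, with ampleness meaning that $J$ is surjective. In finite dimensions the growth test becomes a formula at the reference point. The conventions are $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.3** (exact modulus). *In the convex case, for any closed proper convex $\varphi$,*

$$\operatorname{lip}S=\frac1{\min\{\alpha,\beta\}},\tag{3.7}$$

*where $\alpha,\beta\in[0,\infty]$ are given, with $z'=(x',y')$, by*

$$\begin{aligned}\alpha&=\inf_{x'\ne0,\ u'}\ \sup_{y'}\ \frac{d_*^2\varphi(x',u')+\langle Hz',z'\rangle-2\langle u',y'\rangle}{\|z'\|^2},\\ \beta&=\inf_{y'\ne0,\ v'}\ \sup_{x'}\ \frac{d_*^2\varphi^*(v',y')-\langle Hz',z'\rangle-2\langle v',x'\rangle}{\|z'\|^2}.\end{aligned}\tag{3.8}$$

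*In the separable case, $d_*^2\varphi(x',u')=d_*^2f(x')+d_*^2g^*(u')$ and $d_*^2\varphi^*(v',y')=d_*^2f^*(v')+d_*^2g(y')$.*

**Proof.** The last assertion is Proposition 2.1. Write $\Phi=d_*^2\varphi$. Taking $y'=0$ in (3.8) shows that $\alpha\ge0$, and taking $\eta=0$ in (3.2) shows that $\omega_t(0,\cdot)\ge0$. The definitions therefore give, for $t>0$,

$$t<\alpha\quad\Longrightarrow\quad\Phi+\omega_t\ge0\quad\Longrightarrow\quad t\le\alpha.\tag{3.9}$$

If $(\mathrm P_t)$ holds, then $\Phi+\omega_t\ge0$ by (2.1), and so $t\le\alpha$.

Conversely, let $0<s<t<\alpha$. If $\zeta$ attains the maximum in $\omega_t(\xi,\gamma)$, then
$$\omega_s(\xi,\gamma)\ge\omega_t(\xi,\gamma)+(t-s)\|\zeta\|^2.$$
By (3.3), $\zeta=0$ only if $(\xi,\gamma)=0$. Hence $\Phi+\omega_s>0$ away from the origin.

If $(\mathrm P_s)$ failed, there would be $\sigma_k\to0$ and nonzero $h_k\to0$ with $\Delta_{\sigma_k}\varphi(h_k)+\omega_s(h_k)<0$. A cluster point $h$ of $h_k/|h_k|$ would then have $\Phi(h)+\omega_s(h)\le0$, a contradiction.

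Thus $(\mathrm P_t)$ holds for $0<t<\alpha$ and fails for $t>\alpha$. By symmetry, the same is true of $(\mathrm D_t)$ and $\beta$. Theorem 3.2 and Proposition 1.3 now give (3.7). □

**Corollary 3.4** (nonsingularity criterion). *In the convex case, $\operatorname{lip}S<\infty$ if and only if*

$$\begin{cases}Cx'=0,\quad d_*^2\varphi(x',-Ax')=0&\Longrightarrow\quad x'=0,\\ By'=0,\quad d_*^2\varphi^*(A^Ty',y')=0&\Longrightarrow\quad y'=0.\end{cases}\tag{3.10}$$

*The first line is equivalent to $\alpha>0$, and the second to $\beta>0$.*

**Proof.** The numerator for $\alpha$ in (3.8) is

$$d_*^2\varphi(x',u')+\langle Cx',x'\rangle-2\langle Ax'+u',y'\rangle-\langle By',y'\rangle.\tag{3.11}$$

If $x'\neq0$ violates the first line and $u'=-Ax'$, then (3.11) is nonpositive for all $y'$. So $\alpha=0$.

Conversely, let $\alpha=0$. By (3.9), there are unit vectors $(x'_k,u'_k)$ at which $d_*^2\varphi+\omega_{1/k}$ is negative. At a cluster point $(x',u')$, lower semicontinuity makes (3.11) nonpositive for every $y'$. Taking $y'=0$ gives $d_*^2\varphi(x',u')=0$ and $Cx'=0$. Taking $y'$ small then gives $u'=-Ax'$, so $x'\ne0$. The second line follows by symmetry. □

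By Proposition 2.1 and Example 2.3, condition (3.10) reduces to (1.5) for polyhedral sets. It thus extends [1; Thm. 3.2] to arbitrary closed convex $X$ and $Y$, and to nonsmooth couplings. In qualitative content it is close to the criteria of [4], [5] and [7]. What is added is the value (3.7).

## 4. Formulas With Two Matrices

We now turn to the separable case in which $f$ and $g$ have extremal Jacobians, $P^\pm$ and $Q^\pm$ respectively. No sign condition is placed on $B$ or $C$. With $\Sigma=\operatorname{diag}(I_n,-I_m)$, put

$$G=H-\Sigma,\qquad T_+=\operatorname{diag}(P^+,-Q^-),\qquad T_-=\operatorname{diag}(P^-,-Q^+).$$

For symmetric $T$ with $I+GT$ nonsingular, the matrix
$$R(T)=T(I+GT)^{-1}=(I+TG)^{-1}T$$
is symmetric. We write $R_\pm=R(T_\pm)$.

Without convexity the inequalities (3.1) are lost. In their place we use a theorem of Ball [19]: *a $\mathcal C^1$ function on an open convex set is strictly convex if its gradient is locally one-to-one and, near some point, the function lies above its tangent plane at that point.*

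**Theorem 4.1** (two-matrix formula). *In the separable case, let $f$ and $g$ have extremal Jacobians, and let $z_*$ be strongly regular. Then $I+GT_+$ and $I+GT_-$ are nonsingular, and*

$$\operatorname{lip}S=\max\big\{|J^TR_+J|,\ |J^TR_-J|\big\}.\tag{4.1}$$

**Proof.** By Proposition 1.3 we may work with $S_0$, which has a Lipschitz localization $s_0$. For $r=(r_1,r_2)$ let $\Psi(r)=(\operatorname{prox}_f(r_1),\operatorname{prox}_g(-r_2))$. The Jacobians of $\Psi$ are symmetric. Among their limits at $0$, the greatest is $T_+$ and the least is $T_-$.

When $p=Hz+(v,-u)$, we have $p-Gz=(x+v,-y-u)$. Therefore
$$z\in S_0(p)\iff z=\Psi(p-Gz).$$
It follows that $\Theta(r)=r+G\Psi(r)$ is a bi-Lipschitz map between neighborhoods of $0$, with inverse $p\mapsto p-Gs_0(p)$, and that $s_0\circ\Theta=\Psi$.

Suppose $\Psi$ has Jacobian $T$ at a point $r$ near $0$. Then $I+GT$ is nonsingular, with a uniformly bounded inverse, and $s_0$ has Jacobian $R(T)$ at $\Theta(r)$. Passing to the limit, we see that $I+GT_\pm$ are nonsingular and that $R_\pm$ are limits of Jacobians of $s_0$ at points tending to $0$. By (1.4), the operator norm of a matrix $R$ from $\|\cdot\|_\circ$ to $\|\cdot\|$ is $|J^TRJ|$. This proves $\ge$ in (4.1).

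For the reverse inequality, let $T_\varepsilon=T_++\varepsilon I$ with $\varepsilon>0$ small. Since
$$\frac{d}{d\varepsilon}R(T_\varepsilon)=(I+T_\varepsilon G)^{-1}(I+GT_\varepsilon)^{-1}\succ0,$$
we have $R(T_\varepsilon)\succ R_+$. With $\pi$ as in Proposition 3.1(b), consider
$$\chi(p)=\tfrac12\langle R(T_\varepsilon)p,p\rangle-\pi(p).$$
Its gradient satisfies

$$\nabla\chi(\Theta(r))=R(T_\varepsilon)\big(r+G\Psi(r)\big)-\Psi(r)=(I+T_\varepsilon G)^{-1}\big(T_\varepsilon r-\Psi(r)\big).\tag{4.2}$$

On a ball about $0$, all Jacobians of $\Psi$ are $\preceq T_++\frac\varepsilon2I$. Thus $r\mapsto T_\varepsilon r-\Psi(r)$ is strongly monotone there. By (4.2), $\nabla\chi$ is one-to-one on an open ball $V$ about $0$.

The ball $V$ contains points where $s_0$ has a Jacobian arbitrarily close to $R_+$. At some such point, $\chi$ has a second-order expansion with positive definite Hessian, so it lies locally above its tangent plane. By Ball's theorem, $\chi$ is convex on $V$.

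The same argument shows that $\pi(p)-\frac12\langle R(T_--\varepsilon I)p,p\rangle$ is convex near $0$. Hence, for all pairs of graph points near $0$,
$$\langle R(T_--\varepsilon I)p',p'\rangle\le E\le\langle R(T_++\varepsilon I)p',p'\rangle.$$
Proposition 3.1(b) gives $\operatorname{lip}S_0\le\max_\pm|J^TR(T_\pm\pm\varepsilon I)J|$. Now let $\varepsilon\searrow0$. □

**Corollary 4.2** (convex case). *In the separable convex case, let $f$ and $g$ have extremal Jacobians. Then $\operatorname{lip}S<\infty$ if and only if $I+GT_+$ and $I+GT_-$ are nonsingular, and then (4.1) holds.*

**Proof.** By Theorem 4.1 and Corollary 3.4, it suffices to show that nonsingularity implies (3.10). Let $x'$ satisfy the hypotheses of the first line of (3.10). Propositions 2.1 and 2.2 give $P^+x'=x'$ and $Q^-Ax'=0$. For $r=(x',Ax')$ we then have $T_+r=(x',0)$ and $GT_+r=-r$. Hence $r=0$. The second line follows in the same way from $T_-$ and $r=(A^Ty',-y')$. □

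Outside the convex case, strong regularity must remain a hypothesis. For $m=0$, $f=\delta_{\mathbb R_+}$ and $L=-\frac12x^2+wx$, both matrices are nonsingular at the origin, but $S(w)=\{0,w\}$ for $w>0$.

**Example 4.3** (polyhedral constraints). *Let $f$ and $g$ be the indicators of polyhedral sets $X$ and $Y$. Let the columns of $U_+$ and $U_-$ be orthonormal bases of $X^+\times Y^-$ and $X^-\times Y^+$, and put $H_\pm=U_\pm^THU_\pm$. Then $I+GT_\pm$ is nonsingular if and only if $H_\pm$ is, and in that case*
$$R_\pm=U_\pm H_\pm^{-1}U_\pm^T.$$
*In particular, for canonical perturbations (1.6) holds at every strongly regular solution. A zero subspace counts as nonsingular and contributes the value $0$.*

**Detail.** Drop the subscripts. By Example 2.3, $T=\Sigma UU^T$, and $\Sigma$ commutes with the projector $UU^T$. Hence
$$I+GT=(I-UU^T)+H\Sigma UU^T.$$
Relative to the range of $U$ and its orthogonal complement, this matrix is block triangular, with diagonal blocks $(U^THU)(U^T\Sigma U)$ and $I$. Since $U^T\Sigma U$ is an involution, both claims follow. □

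**Example 4.4** (nonlinear and semidefinite programming). *In Example 1.2 let $K=\mathbb R_-^s\times\{0\}^{m-s}$. Let $I_1$ index the active constraints, and let $I_2$ index the equations together with the inequalities that have positive multipliers. At every strongly regular KKT point,*

$$\operatorname{lip}S=\max_{j=1,2}\left|\begin{pmatrix}\nabla^2_{xx}L&\nabla F_{I_j}^T\\ \nabla F_{I_j}&0\end{pmatrix}^{-1}\right|,$$

*where $\nabla F_{I_j}$ consists of the rows of $\nabla F(x_*)$ indexed by $I_j$. No index set strictly between $I_2$ and $I_1$ has to be examined.*

*If instead $K$ is the cone of negative semidefinite matrices, with the Frobenius norm, then (4.1) holds at every strongly regular KKT point. In that formula $J=I$ and $P^\pm=I$, while $Q^\pm$ are given by (2.5) for the matrix $y_*+F(x_*)$.*

**Detail.** In the first case $X^\pm=\mathbb R^n$, while $Y^+$ and $Y^-$ are the coordinate subspaces indexed by $I_1$ and $I_2$. So Example 4.3 applies. The second case follows from Proposition 2.4 and Theorem 4.1. □

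Finally we explain the choice of the norm (1.4). For a general ample parameterization, the modulus in the Euclidean norm on $z$ lies between $\operatorname{lip}S/\sigma_{\max}(J)$ and $\operatorname{lip}S/\sigma_{\min}(J)$, where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values. Its exact value is harder to obtain. Li, Liu and You [20] proved APX-hardness for the Lipschitz constant of a multi-parametric quadratic program. The next result shows NP-hardness for the local modulus within the setting of [1].

**Proposition 4.5** (Euclidean modulus). *Let $m=0$, $X=\mathbb R^n_+$ and $L(w,x)=\frac12\langle C(x-w),x-w\rangle$, with $C$ rational, symmetric and positive definite. Let $\kappa$ be the Lipschitz modulus of $S$ at $0$ in the Euclidean norms. It is NP-hard to decide whether $\kappa^2$ is at least a given rational number.*

**Proof.** The mapping $S$ is continuous, piecewise linear and positively homogeneous. Each index set $N$, with complement $N'$, is the support of a strictly complementary solution for all $w$ in a nonempty open cone. The union of these cones is dense. On the cone for $N$, the nonzero rows of the Jacobian form the matrix $[\,I\ \ C_{NN}^{-1}C_{NN'}\,]$.

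Take $C=I+\rho cc^T$ with $\rho>0$, and put $\theta=\rho|c|^2$. Then $C_{NN}^{-1}C_{NN'}=\rho c_Nc_{N'}^T/(1+s_N)$, where $s_N=\rho|c_N|^2$. Therefore

$$\kappa^2=\max_{N\ne\emptyset}\frac{1+(\theta+2)s_N}{(1+s_N)^2}\le\frac{(\theta+2)^2}{4(\theta+1)},\tag{4.3}$$

with equality if and only if $s_N=\theta/(\theta+2)$ for some $N$.

Let positive integers $b_1,\dots,b_k$, with sum $b$, be an instance of the NP-complete partition problem. Put
$$a_i=2^ib,\qquad e_i=a_i^2+b_i^2/a_i^2,\qquad e=\textstyle\sum_ie_i.$$
Let $c$ have the $2k$ entries $a_i\pm b_i/a_i$, whose squares are $e_i\pm2b_i$, and one further entry equal to $e$. Take $\rho=1/(e+2)$. Then $|c|^2=e^2+2e$ and $\theta=e$. So equality holds in (4.3) if and only if $|c_N|^2=e$ for some $N$.

Such an $N$ omits the last entry, since $e^2>e$. It contains exactly one entry from each pair, since $e_i>2b+\sum_{j<i}e_j$ for every $i$. It therefore exists if and only if $\sum_i\pm b_i=0$ for some choice of signs. All the data have polynomial size. □
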